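# Simultaneous estimation of the Sobol indices of all the parts of a functional input

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a functional linear model with a Gaussian input of known law, every subset of the domain of the input has its own Sobol index. We ask whether a single $n$-sample estimates all these indices uniformly at the rate $1/\sqrt n$. On $[0,1]$ it does, for every fractional Brownian motion and every Matérn process (for a smoothness $\nu>1$, an isolated point is understood to reveal the derivatives of the input as well). The Gaussian limit is tight when $\nu$ is not an integer. For integer $\nu$ it is bounded but, outside a finite-dimensional space of slopes, not tight. For fractional Brownian fields on $[0,1]^d$, $d\ge2$, with Gaussian noise, the minimax rate over a ball of slopes is polynomially slower than $1/\sqrt n$. If moreover the Hurst index satisfies $d+2H>3$, the minimax rate over the sets of at most $k$ points is $\sqrt{k\log k/n}$, for large $k$ up to a power of $n$.

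**Keywords** Karhunen-Loève expansion, fractional Gaussian process, kriging, semi-parametric efficient estimation, sensitivity analysis.

## Introduction

The Sobol index of an input is the share of the variance of the output that this input explains [18]. When the input is a curve or a map, it is often treated as a single variable [10]. Fort, Klein, Lagnoux and Laurent [8] do so in the functional linear model. They use the Karhunen-Loève expansion to estimate the indices of finitely many inputs from one sample, at the parametric rate.

Once a curve is known to be influential, one wants to know which part of it matters. Fruth, Roustant and Kuhnt [9] look for influential time intervals with sequential designs. In functional regression, one selects a few instants by maximizing the variance that they explain [3, 11, 13]. The closest result we know is in [3], where this criterion is estimated uniformly consistently over the sets made of a fixed number of separated points, without assuming a known input law. These works do not say what it costs to search among *all* sets. In ordinary regression, the cost of such a search grows with the number of variables [2], and a curve is a continuum of variables.

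More precisely, we consider the model $Y=\mu+\langle\beta,X\rangle+\varepsilon$, where $X$ is a Gaussian process on $[0,1]^d$ of known law, and the index $S(A)$ of the restriction of $X$ to a set $A$. Can the whole function $A\mapsto S(A)$ be estimated uniformly at the rate $1/\sqrt n$?

The answer depends on the dimension. For the fractional Brownian motions considered in [8], and for Matérn processes with the convention of Section 1 on isolated points, the search costs only a constant factor. For fractional Brownian fields in dimension $d\ge2$ with $d+2H>3$, it costs a factor $\sqrt{k\log k}$ over the sets of $k$ points, for $k$ up to a power of $n$.

Our estimator is a one-step correction of a plug-in estimator, as in [5]; the aim of being efficient for a whole class of functionals goes back to [4]. Its error is governed by the largest value that the kriging predictor can take when the observation set is chosen after seeing the path. The usual bounds for the kernel interpolation of rough functions involve a mesh ratio [14], so we need bounds that are free of the mesh, as Shadrin's theorem is for polynomial splines [17]. The delicate case is that of an integer smoothness, where a contraction constant equals one and the paths have exactly the critical modulus of continuity.

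Section 1 defines the indices and their estimator. Section 2 deals with curves and Section 3 with fields.

## 1 Setting and notations

Let $T=[0,1]^d$ and $\mathbb H=\mathbb L^2(T)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe an $n$-sample $(X_i,Y_i)$ from
$$Y=\mu+\langle\beta,X\rangle+\varepsilon ,\tag{1}$$
where $\mu\in\mathbb R$ and $\beta\in\mathbb H$ are unknown. The noise is centered and independent of $X$, with variance $\eta^2>0$ and a finite fourth moment. We set $\sigma^2=\mathrm{Var}(Y)$. The input is one of the following centered Gaussian processes.

1. The fractional Brownian motion or field of index $H\in(0,1)$, with covariance $K(t,t')=\frac12(|t|^{2H}+|t'|^{2H}-|t-t'|^{2H})$. We then set $\nu=H$.
2. For $d=1$, the Matérn process of smoothness $\nu>0$. It is stationary, with spectral density proportional to $f(\xi)=(\xi_0^2+\xi^2)^{-\nu-1/2}$, where $\xi_0>0$.

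We write $\alpha=\nu+d/2$ and $r=\lceil\nu\rceil$, so that the paths are of class $C^{r-1}$. The covariance operator $\Gamma$ is injective, and $X=\sum_l\sqrt{\lambda_l}\,\xi_l\varphi_l$ is the Karhunen-Loève expansion, with decreasing $\lambda_l$. The constants $c,C>0$ may change from line to line and never depend on the sets $A$.

For $A\subset T$, let $\mathcal F_A=\sigma(X^{(j)}_t:\ t\in A,\ j<r)$. This is simply $\sigma(X_t:t\in A)$ if $\nu\le1$, or if $A$ has no isolated point. We define
$$M(A)=\mathbb E(\langle\beta,X\rangle|\mathcal F_A),\qquad V(A)=\mathrm{Var}\,M(A),\qquad S(A)=V(A)/\sigma^2 .$$
The index studied in [8] is $S(T)$.

For a finite $A$, we have $\mathbb E(X_t|\mathcal F_A)=\sum_{a,j}c_{aj}(t)X_a^{(j)}$, the origin being omitted in the fractional Brownian case. The kriging operator is $\Pi_Ag(t)=\sum_{a,j}c_{aj}(t)g^{(j)}(a)$, so that $M(A)=\langle\beta,\Pi_AX\rangle$.

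We start from the empirical coefficients of [8]:
$$\widehat\beta=\sum_{l\le m}\widehat\gamma_l\varphi_l,\qquad \widehat\gamma_l=\frac1{n\lambda_l}\sum_{i=1}^n\langle X_i,\varphi_l\rangle Y_i,\qquad m=\#\{l:\lambda_l\ge n^{-1/2}\}.$$
With the residuals $\widehat\varepsilon_i=Y_i-\bar Y-\langle\widehat\beta,X_i\rangle$, we set, for finite $A$,
$$\widehat V(A)=\langle\widehat\beta,\Pi_A\Gamma\widehat\beta\rangle+\frac2n\sum_{i=1}^n\widehat\varepsilon_i\langle\widehat\beta,\Pi_AX_i\rangle .\tag{2}$$
Let $\widehat V_*$ be the same expression with the identity in place of $\Pi_A$. We put $\widehat\sigma^2=\widehat V_*+\frac1n\sum_i\widehat\varepsilon_i^2$ and $\widehat S(A)=\widehat V(A)/\widehat\sigma^2$.

For each infinite $A$, we fix increasing finite subsets $A_j$ whose union is dense in $A$, and set $\widehat S(A)=\limsup_j\widehat S(A_j)$. By martingale convergence, $M(A_j)\to M(A)$ and $S(A_j)\to S(A)$. Hence the uniform error over all sets equals the uniform error over finite sets.

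**Proposition 1.** *Let $\mathcal A$ be the family of all finite sets, or of the sets of at most $k$ points. Let*
$$N(g)=\|g\|+\sup_{A\in\mathcal A}\|\Pi_Ag\|,\qquad W_{\mathcal A}^2=\mathbb E\,N(X)^2,\qquad Z_n=\frac1n\sum_{i=1}^n\varepsilon_iX_i .$$
*Then*
$$\sqrt n\;\mathbb E\sup_{A\in\mathcal A}\big|\widehat V(A)-V(A)-2\langle\beta,\Pi_AZ_n\rangle\big|\le\epsilon_n(\beta)(1+W_{\mathcal A}),$$
$$\sqrt n\;\mathbb E\Big|\widehat\sigma^2-\sigma^2-2\langle\beta,Z_n\rangle-\frac1n\sum_i(\varepsilon_i^2-\eta^2)\Big|\le\epsilon_n(\beta).$$
*Here $\epsilon_n(\beta)$ does not depend on $\mathcal A$, tends to $0$, and is uniformly bounded on bounded sets of slopes.*

*Proof.* **a) The pilot estimator.** Let $b=\widehat\beta-\beta$ and $\gamma_l=\langle\beta,\varphi_l\rangle$. Each $\widehat\gamma_l$ is an empirical mean with expectation $\gamma_l$, and $\mathbb E(\widehat\gamma_l-\gamma_l)^4\le C(n\lambda_l)^{-2}$. Therefore
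$$(\mathbb E\|b\|^4)^{1/2}+\sqrt n\,\mathbb E\langle b,\Gamma b\rangle\le C\frac m{\sqrt n}+2\sum_{l>m}\gamma_l^2 .$$
This tends to $0$, because $m\to\infty$ and $m/\sqrt n\le\sum_l\min(\lambda_l,n^{-1/2})\to0$.

**b) The empirical covariance.** Let $\widehat\Gamma=\frac1n\sum_i\langle X_i,\cdot\rangle X_i$, and write $X_i=\sqrt{\lambda_l}\,\xi_{il}\varphi_l+X_i^{[l]}$. The two terms are centered and independent. By Jensen's inequality, $\mathbb EN(\cdot)^2\le W_{\mathcal A}^2$ for each of them. We have
$$(\widehat\Gamma-\Gamma)\varphi_l=\sqrt{\lambda_l}\Big[\frac1n\sum_i(\xi_{il}^2-1)\sqrt{\lambda_l}\varphi_l+\frac1n\sum_i\xi_{il}X_i^{[l]}\Big].$$
Given the $\xi_{il}$, the last sum has the law of $(\sum_i\xi_{il}^2)^{1/2}X_1^{[l]}$. Hence $\Xi^2=\sum_lN((\widehat\Gamma-\Gamma)\varphi_l)^2$ satisfies $\mathbb E\,\Xi^2\le 6W_{\mathcal A}^2\sum_l\lambda_l/n$. By the Cauchy-Schwarz inequality, $N((\widehat\Gamma-\Gamma)b)\le\|b\|\,\Xi$. In the same way, $\mathbb EN(Z_n)^2=\eta^2W^2_{\mathcal A}/n$ and $\mathbb EN(\bar X)^2=W^2_{\mathcal A}/n$.

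**c) The decomposition.** The operator $\Pi_A\Gamma$ is the covariance of $\Pi_AX$. It is thus symmetric and lies between $0$ and $\Gamma$. Since $\widehat\varepsilon_i=\varepsilon_i-\langle b,X_i\rangle-(\bar Y-\mu)$,
$$\widehat V(A)-V(A)=2\big\langle\widehat\beta,\Pi_A\big[Z_n-(\widehat\Gamma-\Gamma)b-(\bar Y-\mu)\bar X\big]\big\rangle-\langle b,\Pi_A\Gamma b\rangle .$$
The first bound follows from a), b) and Hölder's inequality. The same argument, with $N=\|\cdot\|$, applies to $\widehat V_*$ and to
$$\frac1n\sum_i(\widehat\varepsilon_i^2-\varepsilon_i^2)=\langle b,\widehat\Gamma b\rangle-2\langle b,Z_n\rangle+(\bar Y-\mu)\big(\bar Y-\mu-2\bar\varepsilon+2\langle b,\bar X\rangle\big).$$
This gives the second bound. □

## 2 Regression on a curve

In this section $d=1$, so that $\alpha=\nu+1/2$.

### 2.1 A maximal inequality

We first choose a modulus of continuity $\omega$.

- If $\nu\notin\mathbb N$, we fix $\theta$ with $\nu-\mathrm{dist}(\nu,\mathbb Z)<\theta<\nu$ and set $\omega(t)=t^\theta$.
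- If $\nu\in\mathbb N$, we set $\theta=\nu$ and $\omega(t)=t^\nu L(t)$. Here $L(t)=B+|\log t|$, and $B\ge2$ is a numerical constant chosen below.

On a given interval, we define
$$\|g\|_\omega=\max_{j<r}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(r-1)}(x)-g^{(r-1)}(y)|}{|x-y|^{1-r}\,\omega(|x-y|)} .$$

We shall compare kriging with an interpolation by splines. Let $E(x)=|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $E(x)=x^{2\nu}\log|x|$ otherwise. Call *admissible* a finite combination of test functions and of distributions $\delta_a^{(j)}$, $j<r$, that annihilates the polynomials of degree at most $\lfloor\nu\rfloor$. The generalized Fourier transform of $E$ [22, Chapter 8] gives, for admissible $\Lambda$ and $\Lambda'$,
$$\Lambda'(\Lambda*E)=c_\nu\int\widehat\Lambda\,\overline{\widehat{\Lambda'}}\,|\xi|^{-2\alpha}d\xi,\qquad c_\nu\ne0.\tag{3}$$

In the next two lemmas, $A\subset[-1,2]$ is finite and nonempty, and it contains $-1$ and $2$ if $\nu\in\mathbb N$. A *spline* is a function $s=Q+\Lambda*E$, where $\deg Q\le\lfloor\nu\rfloor$ and $\Lambda$ is admissible and supported in $A$. By (3), a spline whose derivatives of order $0,\dots,r-1$ vanish on $A$ has $\Lambda=0$, and then $Q=0$. Counting dimensions, exactly one spline agrees with a given function up to order $r-1$ on $A$.

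We denote by $T_a$ the Taylor polynomial of degree $r-1$ of $s$ at $a\in A$. From the form of $E$ and the vanishing moments of $\Lambda$, we have, with constants depending on $s$,
$$s(x)-T_a(x)=O(|x-a|^\theta)\ \text{ near } a,\qquad s(x)=O(|x|^\theta)\ \text{ at infinity}.\tag{4}$$

Let $I$ be a component of $\mathbb R\setminus A$. We set $w(y)=|y-a||y-b|/(b-a)$ if $I=(a,b)$ is bounded, and $w(y)=|y-a|$ if $I$ is a half-line with endpoint $a$. For $x\in I$, let
$$P_x[F]=\frac1\pi\int_{\mathbb R\setminus I}F(y)\sqrt{\frac{w(x)}{w(y)}}\,\frac{dy}{|x-y|} .$$
A change of variables shows that $P_x$ is a probability, under which $v=w(y)/w(x)$ has density $1/(\pi\sqrt v(1+v))$ on $(0,\infty)$. (For $I=(-1,1)$, group $y$ and $-y$.) So $\log v$ has the symmetric density $1/(2\pi\cosh(z/2))$. With $\phi(v)=\min(v,1/v)^{1/2}$, this gives
$$P_x[w^z]=\frac{w(x)^z}{\cos\pi z}\quad(|z|<\tfrac12),\qquad P_x\big[|\log w|\big]\le|\log w(x)|+C\phi(w(x)).\tag{5}$$

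The next identity is a form of the Poisson formula for fractional Laplacians, due to M. Riesz and extended to higher orders in [1]. On a half-line it corresponds to the prediction formula of [15].

**Lemma 2.** *Let $s$ be a spline, and let $\ell$ be a polynomial that agrees with $s$ up to order $r-1$ at the finite endpoints of $I$. Assume that $\deg\ell<2\alpha$ if $I$ is bounded, and $\deg\ell<\alpha$ otherwise. Then, for $x\in I$,*
$$\frac{(s-\ell)(x)}{w(x)^\nu}=\cos(\pi\nu)\,P_x\Big[\frac{s-\ell}{w^\nu}\Big].\tag{6}$$

*Proof.* Let $I=(a,b)$ be bounded. Continue $s|_I$ analytically to $\mathbb C\setminus(\mathbb R\setminus I)$, and set
$$\Phi(z)=(s(z)-\ell(z))(z-a)^{-\alpha}(b-z)^{-\alpha}.$$
This function tends to $0$ at infinity. At the endpoints it is at most of order $\theta-\alpha>-1$. Cauchy's formula yields
$$\Phi(x)=\frac1\pi\int_{\mathbb R\setminus I}\frac{\mathrm{Im}\,\Phi(y+i0)}{y-x}\,dy.$$

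For $y>b$, the factor $(b-z)^{-\alpha}$ has phase $e^{i\pi\alpha}$. If $\nu\notin\mathbb N$, the terms of $s$ whose knot lies in $[b,y)$ acquire the additional phase $e^{-2i\pi\nu}$, and $\mathrm{Im}\,e^{i\pi\alpha}=\mathrm{Im}\,e^{i\pi(\alpha-2\nu)}=\cos\pi\nu$. If $\nu\in\mathbb N$, then $e^{i\pi\alpha}=i\cos\pi\nu$, and the real part of the continuation is $s(y)$. In both cases
$$\mathrm{Im}\,\Phi(y+i0)=\cos(\pi\nu)\,(s-\ell)(y)\,|(y-a)(y-b)|^{-\alpha}.$$
For $y<a$ the sign is reversed, and (6) follows. For $I=(a,\infty)$ we drop the factor $(b-z)^{-\alpha}$. The continuation of $s$ is then $O(|z|^\theta)$, and the same proof applies. □

**Lemma 3.** *Assume that $\|g\|_\omega\le1$ on $[-1,2]$, and let $s$ be the spline that interpolates $g$ on $A$. Then $|s^{(j)}(x)|\le C(1+|x|)^\alpha$ for all $x\in\mathbb R$ and $j<r$.*

*Proof.* Let $\rho$ be the function that equals, on each component of $\mathbb R\setminus A$, the function $w$ of that component. Then $\frac12\mathrm{dist}(\cdot,A)\le\rho\le\mathrm{dist}(\cdot,A)$. Let $\widetilde g(y)=T_{a(y)}(y)$, where $a(y)$ is a point of $A$ nearest to $y$. By (4),
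$$R=\sup\frac{|s-\widetilde g|}{\omega(\rho)}<\infty .$$
We show that $R\le C$.

Fix $x\notin A$. By symmetry, we may assume that its component is $I=(a,b)$, with $b\le\infty$ and $a=a(x)$. Put $u=x-a$ and $h=b-a$. For $y\notin I$, put $t=\mathrm{dist}(y,I)$, so that $\rho(y)\le t\le w(y)$. Let $a'$ be the endpoint of $I$ nearest to $y$, and let $\delta=|a(y)-a'|\le2t$. If $\delta=0$, then $\widetilde g(y)=T_{a'}(y)$. Otherwise Taylor's formula gives
$$|\widetilde g-T_{a'}|(y)\le C\omega(\delta)(t/\delta)^{r-1}\le C\omega(t).\tag{7}$$

If $h=\infty$, we take $\ell=T_a$ in (6). If $h<\infty$, we take the Hermite polynomial of degree at most $2r-1$ when $\nu\notin\mathbb N$, and the one of degree at most $2\nu$ with $\ell^{(\nu)}(a)=0$ when $\nu\in\mathbb N$. By scaling, for $a'\in\{a,b\}$ and all $y$,
$$(\ell-T_{a'})(y)=\omega(h)\sum_{j=r}^{\deg\ell}c_j\Big(\frac{y-a'}h\Big)^j,\qquad|c_j|\le C.\tag{8}$$
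Moreover $c_r=0$ when $\nu\in\mathbb N$ and $a'=a$. Lemma 2 gives
$$\frac{|s-\widetilde g|(x)}{w(x)^\nu}\le R\,|\cos\pi\nu|\,P_x\Big[\frac{\omega(\rho)}{w^\nu}\Big]+e(x),\qquad e(x)=\frac{|\widetilde g-\ell|(x)}{w(x)^\nu}+P_x\Big[\frac{|\widetilde g-\ell|}{w^\nu}\Big].\tag{9}$$

**a) The case $\nu\notin\mathbb N$.** Let $\theta'=\max(\theta,r-\frac12)$. Outside $I$ we have $w=t(1+t/h)$. So (7) and (8) give $|\widetilde g-\ell|\le C(w^\theta+h^{\theta-\theta'}w^{\theta'})$ outside $I$ and at $x$, the second term being absent if $h=\infty$. Both exponents are at distance less than $1/2$ from $\nu$, and $w(x)\le h$. Hence (5) gives $e(x)\le Cw(x)^{\theta-\nu}$, and (9) gives
$$R\le\frac{|\cos\pi\nu|}{\cos\pi(\nu-\theta)}\,R+C .$$
The ratio is less than one by the choice of $\theta$, so $R\le C$.

**b) The case $\nu\in\mathbb N$: the gain.** Now $|\cos\pi\nu|=1$, and we must use the places where $\rho$ is smaller than $w$. Let $\Delta$ be the set of $\delta\in(0,h]$ such that $a-\delta\in A$ or $a+\delta\in A$, and let
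$$D(x)=\max_{\delta\in\Delta}L(\delta)\,\phi(\delta/u).$$
In this step, the constants do not depend on $B$. The set $\Delta$ contains $h\le3$ if $I$ is bounded, and contains $3$ otherwise. Hence $D(x)\ge cB\phi(u)$.

As $B\ge2$, the function $t^{1/2}L(t)$ increases and $t^{-1/2}L(t)$ decreases. It follows that $D(x)\le L(u)$, and that outside $I$
$$\omega(\rho)/w^\nu\le(\rho/w)^{1/2}L(w)\le L(w).$$

At $y=a-t$ with $t\le2h$, we have $t\le w(y)\le3t$, and the density of $P_x$ is comparable to $\phi(t/u)/t$. Let $\delta\in\Delta$ and $t\in[\delta,2\delta]$. Then $\rho(y)\le w(y)/2$. Indeed, $\rho(y)\le t-\delta$ if $a-\delta\in A$, and $w(y)\ge2t$ if $\delta=h$. Using (5), we obtain
$$P_x[\omega(\rho)/w^\nu]\le P_x[L(w)]-cD(x)\le L(w(x))+C\phi(u)-cD(x).$$
We fix $B$ so large that the last term absorbs the previous one. Then
$$P_x[\omega(\rho)/w^\nu]\le L(w(x))-cD(x).\tag{10}$$

**c) The case $\nu\in\mathbb N$: the error.** We claim that $e(x)\le CD(x)$. The terms involving $h$ below occur only when $h<\infty$, and then $L(h)\sqrt{u/h}\le D(x)$. By (8), the first term of $e(x)$ is at most $CL(h)u/h$.

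Consider the points $y=a-t$ with $t\le h/2$. There $|\ell-T_a|/w^\nu\le CL(h)t/h$, and the density of $P_x$ is at most $C\sqrt u\,t^{-3/2}$. This contributes at most $CL(h)\sqrt{u/h}$.

On the same set, $\widetilde g-T_a$ vanishes unless $a(y)=a-\delta$ with $\delta\in\Delta$ and $\delta\le2t$. In that case, by (7), the integrand of $P_x[|\widetilde g-T_a|/w^\nu]$ is at most
$$C\,\frac{\delta L(\delta)}t\,\frac{\phi(t/u)}t\le C\,L(\delta)\phi(\delta/u)\,\delta^{1/2}t^{-3/2}.$$
The points $y$ for which $\delta\in[2^j,2^{j+1})$ therefore contribute at most $CL(2^j)\phi(2^j/u)$. These numbers decrease geometrically as $2^j$ moves away from $u$, because $1+(\log2)/B<\sqrt2$. Their sum over the classes that meet $\Delta$ is thus at most $CD(x)$.

At all the other points $y\notin I$, the density of $P_x$ is at most $C\sqrt{u/t}/(h+t)$. By (7) and (8), we have there $|\widetilde g-\ell|/w^\nu\le CL(h)(1+|\log(t/h)|)$. The integral is again at most $CL(h)\sqrt{u/h}$, which proves the claim.

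From (9) and (10),
$$\frac{|s-\widetilde g|(x)}{\omega(\rho(x))}\le R-(cR-C)\frac{D(x)}{L(\rho(x))}.$$
By (4), the left-hand side tends to $0$ near $A$ and at infinity. Its supremum $R$ is therefore approached on a compact subset of $\mathbb R\setminus A$, where $D/L(\rho)$ is bounded away from $0$. This forces $cR\le C$.

**d) The derivatives.** In both cases we have obtained $w(x)^\nu P_x[|s-\ell|/w^\nu]\le C\omega(u)$. The $j$-th derivative in $x$ of $w(x)^\alpha/|x-y|$ is at most $Cu^{-j}$ times this function. Differentiating (6) gives $|(s-\ell)^{(j)}(x)|\le Cu^{-j}\omega(u)\le C(1+u)^\alpha$ for $j<r$. We conclude with (8). □

**Theorem 4.** *Let $X$ be a fractional Brownian motion, or a Matérn process of any smoothness, on $[0,1]$. For every finite $A\subset[0,1]$ and every $g$ (with $g(0)=0$ in the first case), we have $\|\Pi_Ag\|_\infty\le C\|g\|_\omega$. Consequently*
$$\mathbb E\Big[\sup_{A\text{ finite}}\ \sup_{t\in[0,1]}|\Pi_AX(t)|^2\Big]<\infty .$$

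*Proof.* An increment of length $h$ of $X^{(r-1)}$ has variance $O(h^{2(\nu-r+1)})$ if $\nu\notin\mathbb N$, and $O(h^2|\log h|)$ if $\nu\in\mathbb N$. The almost sure modulus of continuity exceeds the standard deviation by at most a factor $|\log h|^{1/2}$ [7]. Hence $\|X\|_\omega$ is finite, and it is square integrable by Fernique's theorem. It remains to prove the first assertion.

Let $\|g\|_\omega\le1$, and extend $g$ to $[-1,2]$ by its Taylor polynomials at $0$ and $1$. For the fractional Brownian motion, $\Pi_Ag$ is the spline that interpolates $g$ on $A\cup\{0\}$, and Lemma 3 applies. For the Matérn process, let $s=Q+\Lambda*E$ interpolate $g$ on $A\cup\{-1,2\}$.

**a) A bound on $\Lambda$.** A multiple of $E$ is a fundamental solution of the operator $\mathcal D$ with symbol $|\xi|^{2\alpha}$, and $s=O(|x|^\alpha)$. Thus $\Lambda(\psi)$ is a fixed multiple of $\int s\,\mathcal D\psi$ for $\psi\in C_c^\infty(-2,3)$. Outside $[-3,4]$ we have $|\mathcal D\psi(x)|\le C\|\psi\|_1|x|^{-1-2\alpha}$. Splitting $s$ with a smooth cut-off and using Lemma 3, we get $|\Lambda(\psi)|\le C\|\psi\|_{H^{2\alpha-r+1}}$. Since $2\alpha-r+1\le\alpha+2$,
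$$\|\Lambda\|_{H^{-\alpha-2}}\le C.\tag{11}$$
In particular, the part $\Lambda_0$ of $\Lambda$ carried by $\{-1,2\}$ has bounded coefficients.

**b) Comparison.** Fix $t\in[0,1]$, and let $U$ be the distribution $F\mapsto F(t)-\Pi_AF(t)$. Since $\Pi_Ag(t)=s(t)-U(s)$, it suffices to bound $U(s)$.

From $\mathrm{Var}\,U(X)\le\mathrm{Var}X_t$, we get $\|U\|_{H^{-\alpha}}\le C$. So there is a test function $\chi$, in a fixed bounded finite-dimensional set, such that $U_0=U-\chi$ is admissible. The integral $\int\chi s$ is bounded, and (3) gives
$$\frac{U_0(s)}{c_\nu}=\int\widehat\Lambda\,\overline{\widehat{U_0}}\,(|\xi|^{-2\alpha}-f)-\int\widehat\Lambda\,\overline{\widehat\chi}\,f+\int\widehat\Lambda\,\overline{\widehat U}f .$$

In the first integral, both transforms are at most $C|\xi|^{\lfloor\nu\rfloor+1}$ for $|\xi|\le1$, while $||\xi|^{-2\alpha}-f|\le C|\xi|^{-2\alpha-2}$ for $|\xi|\ge1$. By (11) and the Cauchy-Schwarz inequality it is bounded, and so is the second integral. Finally, $U(X)$ is independent of $\mathcal F_A$. We may therefore replace $\Lambda$ by $\Lambda_0$ in the third integral, which is then bounded. □

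### 2.2 Central limit theorem

Let $\zeta\sim\mathcal N(0,\mathrm{Var}(\varepsilon^2))$ be independent of $X$. For finite $A$, we define
$$\mathbb G(A)=\frac1{\sigma^2}\Big[2\eta M(A)-S(A)\big(2\eta\langle\beta,X\rangle+\zeta\big)\Big],$$
and we extend $\mathbb G$ to infinite sets as we extended $\widehat S$. Let $\ell^\infty$ be the space of bounded functions on the subsets of $[0,1]$.

**Theorem 5.** *Let $X$ be a fractional Brownian motion or a Matérn process on $[0,1]$, and let $\beta\in\mathbb H$.*

*(i) The process $\mathbb G$ is almost surely bounded, and*
$$\sqrt n\sup_{A\subset[0,1]}|\widehat S(A)-S(A)|\xrightarrow[n\to\infty]{\mathcal L}\sup_A|\mathbb G(A)| .$$

*(ii) If $\nu\notin\mathbb N$, then $\mathbb G$ is tight, and $\sqrt n(\widehat S-S)$ converges in law to $\mathbb G$ in $\ell^\infty$.*

*(iii) If $\nu\in\mathbb N$, then $\mathbb G$ has no tight version in $\ell^\infty$, except possibly for $\beta$ in a subspace of dimension at most $\nu$.*

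**Comments:**

1. The bound (i) applies to a set chosen from the data, for instance the best positions for a group of sensors, whatever their number and spacing. No smoothness of $\beta$ is required.
2. With $p$ independent inputs, as in [8], kriging acts on each input separately. The proofs of (i) and (ii) then apply to the disjoint union of the $p$ intervals.

*Proof.* **a) Points (i) and (ii).** Conditioning on the noise, we can write $\sqrt nZ_n=\eta_nX'$, where $\eta_n^2=\frac1n\sum\varepsilon_i^2$ and $X'$ is a copy of $X$ independent of the $\varepsilon_i$. Let $\zeta_n=n^{-1/2}\sum(\varepsilon_i^2-\eta^2)$. By Proposition 1 and Theorem 4, uniformly over finite sets,
$$\sqrt n(\widehat S-S)(A)=\frac1{\sigma^2}\Big[2\eta_n\langle\beta,\Pi_AX'\rangle-S(A)\big(2\eta_n\langle\beta,X'\rangle+\zeta_n\big)\Big]+o_{\mathbb P}(1).$$
The pair $(\eta_n,\zeta_n)$ is independent of $X'$ and converges in law to $(\eta,\zeta)$. This proves (i).

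If $\nu\notin\mathbb N$, the paths lie in $C^{\theta_1}$ for $\theta<\theta_1<\nu$, so $X$ is tight in $C^\theta$. By Theorem 4, the map $g\mapsto(\langle\beta,\Pi_Ag\rangle)_A$ is continuous for the norm of $C^\theta$. The extension to infinite sets is a Lipschitz map. The continuous mapping theorem gives (ii).

**b) Point (iii).** Let
$$J_{t,h}=M(\{t,t+h\})-M(\{t\}),\qquad D_{t,h}=(X^{(\nu-1)}_{t+h}-X^{(\nu-1)}_t)/h .$$
Identify the Gaussian space of $X$ with a subspace of $H^{-\alpha}(\mathbb R)$. The elements of $H^{-\alpha}$ supported at $t$ are the combinations of the $\delta_t^{(j)}$, $j<\nu$. Hence, as $h\downarrow0$,
$$\mathrm{Var}J_{t,h}=V(\{t,t+h\})-V(\{t\})\le V([t,t+h])-V(\{t\})\to0 .$$

Let $F=\Gamma\beta$. Since $D_{t,h}$ is $\mathcal F_{\{t,t+h\}}$-measurable,
$$\mathrm{Cov}(J_{t,h},D_{t,h})\to(F-\Pi_{\{t\}}F)^{(\nu)}(t)=F^{(\nu)}(t)-\sum_{j<\nu}c_jF^{(j)}(t),$$
where the $c_j$ are constants by stationarity. As $\Gamma$ is injective, this limit vanishes identically only for $\beta$ in a space of dimension at most $\nu$.

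Take any other $\beta$. Egorov's theorem gives a compact set $\Theta\subset(0,1)$ of positive measure on which, along a sequence $h\to0$, we have $\mathrm{Var}J_{t,h}\to0$ uniformly and $|\mathrm{Cov}(J_{t,h},D_{t,h})|\ge c_0>0$. Choose $h$-separated points $t_1<\dots<t_q$ in $\Theta$, with $q\ge|\Theta|/(2h)$.

The derivative of order $2\nu$ of the covariance function has a logarithmic singularity. Therefore
$$|\mathrm{Cov}(D_{t,h},D_{t',h})|\le C_0\log\frac3{|t-t'|+h}.$$
We now use the second moment argument of multiplicative chaos [12]. With $\tau^2=1/(2C_0)$, the variable
$$\mathcal Z=\frac1q\sum_{i=1}^q\exp\Big(\tau D_{t_i,h}-\frac{\tau^2}2\mathrm{Var}D_{t_i,h}\Big)$$
satisfies $\mathbb E\mathcal Z^2\le Cq^{-2}\sum_{i,j}((|i-j|+1)h)^{-1/2}\le C$.

Under the $i$-th density of this mixture, $J_{t_i,h}$ is Gaussian, with a mean of modulus at least $\tau c_0$. So the event $\Omega=\{\max_i|J_{t_i,h}|\ge\tau c_0\}$ satisfies $\mathbb E(\mathcal Z\mathbf 1_\Omega)\ge1/2$. By the Cauchy-Schwarz inequality, $\mathbb P(\Omega)\ge c$.

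The increments $\mathbb G(\{t_i,t_i+h\})-\mathbb G(\{t_i\})$ equal $2\eta\sigma^{-2}J_{t_i,h}+o_{\mathbb P}(1)$, uniformly in $i$. Their variances tend uniformly to $0$, but their maximal modulus does not tend to $0$ in probability. A tight Gaussian process has uniformly continuous paths for its $\mathbb L^2$ semimetric [21, Example 1.5.10], so (iii) follows. □

### 2.3 Asymptotic efficiency

**Proposition 6.** *In the setting of Theorem 5, assume that the noise is Gaussian, with $(\mu,\beta,\eta)$ unknown. Then $\widehat S(A)$ is asymptotically efficient for every $A$. If $\nu\notin\mathbb N$, then $\widehat S$ is asymptotically efficient in $\ell^\infty$.*

*Proof.* In the direction $(x,h,v)$ for $(\mu,\beta,\eta^2)$, the score is
$$\varepsilon(x+\langle h,X\rangle)/\eta^2+v(\varepsilon^2-\eta^2)/(2\eta^4).$$
By Proposition 1, $\widehat S(A)$ is asymptotically linear, with influence function
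$$\sigma^{-2}\big[2\varepsilon M(A)-S(A)(2\varepsilon\langle\beta,X\rangle+\varepsilon^2-\eta^2)\big].$$
This function lies in the closed span of the scores, since $M(A)$ is an $\mathbb L^2$ limit of variables $\langle h,X\rangle$. Its covariance with the score is
$$\sigma^{-2}\big[2\,\mathrm{Cov}(M(A),\langle h,X\rangle)-S(A)(2\langle\beta,\Gamma h\rangle+v)\big],$$
which is the derivative of $S(A)$, uniformly in $A$. It is therefore the efficient influence function [20, Lemma 25.23]. Efficiency of the coordinates and convergence to a tight limit imply efficiency in $\ell^\infty$ [20, Theorem 25.48]. □

## 3 Regression on a field

Now $d\ge2$, $X$ is the fractional Brownian field, and the noise is Gaussian.

### 3.1 Influence of a nearby point

We first show that adding a point close to $A$ changes the predictor little. The proof uses the conjugation by weights of Combes and Thomas [6].

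**Lemma 7.** *There is $\epsilon>0$ with the following property. For every finite $A\subset T$ containing $0$ and all $t,t'\in T$, the innovation $U=X_t-\Pi_AX(t)$ satisfies*
$$|\mathrm{Cov}(U,X_{t'})|\le C\,\mathrm{dist}(t,A)^\epsilon\,(\mathrm{Var}\,U)^{1/2}.$$

*Proof.* For finitely supported measures on $\mathbb R^d\setminus\{0\}$, write
$$K(u,u')=\iint K\,du\,du',\qquad\|u\|_K^2=K(u,u)=c\int|\widehat u(\xi)-\widehat u(0)|^2|\xi|^{-2\alpha}d\xi,$$
and $K_z(u,u')=K(|\cdot|^{-z}u,|\cdot|^zu')$ for $z\in\mathbb C$.

**a) Localization.** Let $\sum_{j\in\mathbb Z}\chi(2^{-j}\cdot)=1$ be a smooth partition of unity, with $\chi$ supported in $\{1/2\le|t|\le2\}$. Let $u_j=\chi(2^{-j}\cdot)u$, let $v_j$ be its image under $t\mapsto2^{-j}t$, and let $b_j=2^{jH}\|v_j\|_{H^{-\alpha}}$.

By duality and scaling, there are test functions $g_j$, supported in the $j$-th annulus, such that
$$u(g_j)=b_j^2,\qquad\|g_j\|_{\dot H^\alpha}\le Cb_j,\qquad\|g_j\|_1\le C2^{j(H+d)}b_j.$$
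Off the diagonal, the kernel of the scalar product of $\dot H^\alpha$ is a multiple of $|t-t'|^{-2(H+d)}$. Thus $|\langle g_i,g_j\rangle_{\dot H^\alpha}|\le C2^{-(H+d)|i-j|}b_ib_j$. Since $\sum g_j$ vanishes at $0$, Plancherel's formula gives
$$\sum b_j^2=u\Big(\sum g_j\Big)\le C\|u\|_K\Big(\sum b_j^2\Big)^{1/2}.$$
Hence $\sum b_j^2\le C\|u\|_K^2$.

**b) Continuity in $z$.** Let $H_0=\min(H,1-H)$. For $|z|\le H_0/2$, we have
$$|K_z(u_i,u'_j)|\le C2^{-(H_0-|z|)|i-j|}\,b_ib'_j.$$
For $|i-j|\le3$, this follows by scaling from the bound $\|v\|_K\le C\|v\|_{H^{-\alpha}}$, valid for measures supported in a fixed ball. For $|i-j|>3$, it holds because $2^{-(i+j)H}K(2^i\cdot,2^j\cdot)$ is smooth near the product of the unit annuli, with all its derivatives $O(2^{-H_0|i-j|})$.

Summing over $i$ and $j$, we get $|K_z(u,u')|\le C\|u\|_K\|u'\|_K$ on this disc. By the Schwarz lemma, there is $\epsilon\in(0,H)$ such that
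$$|K_\epsilon(u,u')-K(u,u')|\le\tfrac12\|u\|_K\|u'\|_K .\tag{12}$$

**c) Conclusion.** Let $a\in A$ be nearest to $t\notin A$. Replacing $X$ by $X_{a+\cdot}-X_a$, we may assume that $a=0$. Write $U=\int X\,du$ and $u_\epsilon=|\cdot|^\epsilon u$. Since $U$ is orthogonal to the variables indexed by $A$,
$$K_\epsilon(u_\epsilon,u_\epsilon)=K(u,|\cdot|^{2\epsilon}u)=|t|^{2\epsilon}\|u\|_K^2.$$
So (12) gives $\|u_\epsilon\|_K\le\sqrt2\,|t|^\epsilon\|u\|_K$. Using (12) again,
$$|K(u,\delta_{t'})|=|t'|^{-\epsilon}|K_\epsilon(u_\epsilon,\delta_{t'})|\le\tfrac32|t'|^{H-\epsilon}\|u_\epsilon\|_K,$$
which proves the lemma. □

### 3.2 Minimax rates and comparison with curves

We fix $\mu$, $\eta$ and any ball $\mathcal B\subset\mathbb H$ of positive radius. For $2\le k\le\infty$, let
$$\mathcal R_n(k)=\inf_{\widetilde S}\ \sup_{\beta\in\mathcal B}\ \mathbb E\sup_{|A|\le k}|\widetilde S(A)-S(A)|,$$
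where the infimum runs over all estimators.

**Theorem 8.** *Let $X$ be the fractional Brownian field on $[0,1]^d$, with $d\ge2$ and $H\in(0,1)$, and let the noise be Gaussian.*

*(i) For all $n$ and all finite $k\ge2$, $\mathcal R_n(k)\le C\sqrt{k\log k/n}$. This bound holds for $\widehat S$ truncated to $[0,1]$.*

*(ii) If $d+2H>3$ and $0<\kappa<(2-2H)/(d+2)$, there is $k_0$ such that $\mathcal R_n(k)\ge c\sqrt{k\log k/n}$ for $k_0\le k\le n^\kappa$.*

*(iii) In all cases, there is $\kappa'>0$ such that $\mathcal R_n(\infty)\ge n^{-1/2+\kappa'}$ for large $n$.*

**Comments:**

1. On a curve, Proposition 1 and Theorem 4 give $\mathcal R_n(\infty)\le C/\sqrt n$.
2. The proof of (ii) shows what a field allows and a curve does not. One can place many close pairs of points across a hyperplane, and each pair brings almost independent information.

*Proof.* **a) Upper bound.** For a finite $A$ not containing $0$, let $X_A=(X_t)_{t\in A}$, with covariance matrix $K_A$, and let $q(A)^2=X_A^\top K_A^{-1}X_A$. This is a chi-square variable with $|A|$ degrees of freedom, and $\|\Pi_AX\|_\infty\le Cq(A)$. For $j\ge1$, let $Q_j$ be the supremum of $q(A)$ over the sets of at most $k$ points such that $A\cup\{0\}$ is $2^{-j}$-separated.

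By strong local nondeterminism [16], $\mathrm{Var}(X_t|\mathcal F_{A'})\ge c\,\mathrm{dist}(t,A'\cup\{0\})^{2H}$ for every $A'$. For the sets just considered, this gives $\|K_A^{-1}\|\le\mathrm{tr}K_A^{-1}\le Ck2^{2jH}$. Round their points to a grid of mesh $(k2^j)^{-C_1}$. If $C_1$ is large, $q(A)^2$ changes by at most $C\|X\|^2_{C^{H/2}}$. A union bound over the rounded sets then gives
$$\mathbb EQ_j^2\le Ck(j+\log k).$$

Now take any set $A$ of at most $k$ points. Order it so that each $t_i$ is farthest, among the remaining points, from $\{0,t_1,\dots,t_{i-1}\}$, and call this distance $\delta_i$. The $\delta_i$ are nonincreasing, and $\{0,t_1,\dots,t_i\}$ is $\delta_i$-separated.

Adding $t_i$ changes the predictor by $\mathrm{Cov}(X_\cdot,U_i)U_i/\mathrm{Var}\,U_i$, where $U_i$ is the innovation, and $U_i^2/\mathrm{Var}\,U_i\le q(\{t_1,\dots,t_i\})^2$. By Lemma 7, this change is at most $C2^{-\epsilon j}Q_j$ when $\delta_i\in[2^{-j},2^{-j+1})$. Hence, for every $j_0\ge1$,
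$$\sup_{|A|\le k}\|\Pi_AX\|_\infty\le CQ_{j_0}+Ck\sum_{j>j_0}2^{-\epsilon j}Q_j .$$
The choice $j_0=\lceil\epsilon^{-1}\log_2k\rceil$ yields $W_{\mathcal A}\le C\sqrt{k\log k}$. The error of the truncated estimator is at most $C(|\widehat V(A)-V(A)|+|\widehat\sigma^2-\sigma^2|)$, so Proposition 1 gives (i).

**b) The sites.** The reflection that exchanges the first two coordinates preserves $T$ and the law of $X$. Let $\Sigma$ be its fixed hyperplane, $e$ a unit normal vector and $t_0$ the center of $T$. The linear form $\beta\mapsto\partial_e\Gamma\beta(t_0)$ is nonzero on the test functions of $(0,1)^d$. So there is a test function $\beta_*$ in the interior of $\mathcal B$ such that $F=\Gamma\beta_*$ satisfies $c_*\le\partial_eF\le2c_*$ near $t_0$, with $c_*>0$, for a suitable sign of $e$.

Set $p=1/(2-2H)$ if $d+2H>3$. Otherwise $d=2$ and $H\le1/2$, and we fix $p\in(1,1/(1-H))$. In both cases $p>1/(d-1)$. Let
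$$\rho=c_1k^{-p},\qquad\tau=c_2\sqrt{\log k/n},$$
with small constants $c_1$ and $c_2$. We assume that $k$ is large and that $k\le n^\kappa$, where $1/\kappa>1+p(d+2H)$. When $d+2H>3$, this is the condition of (ii). As $k\to\infty$, we then have
$$k\tau^2\rho^{-d-2H}\to0,\qquad\text{and in particular }\ \tau=o(\rho^{1-H}).\tag{13}$$

In $\Sigma$, near $t_0$, take $k$ cells at mutual distances at least $ck^{-1/(d-1)}$. In each cell take $m_k=\lceil k^{\epsilon'}\rceil$ sites, all the sites being at mutual distances at least $\delta=c(km_k)^{-1/(d-1)}$. For $\epsilon'>0$ small, $\rho/\delta$ is bounded by a negative power of $k$.

For a site $x$, let $D_x=(X_{x+\rho e}-X_{x-\rho e})/(2\rho)^H$. It has variance one, and for $y\ne x$,
$$0\le\mathrm{Cov}(D_x,D_y)=\frac{(|x-y|^2+4\rho^2)^H-|x-y|^{2H}}{(2\rho)^{2H}}\le C\Big(\frac\rho{|x-y|}\Big)^{2-2H}.$$
Consider a set of sites with at most one site per cell. The off-diagonal row sums of the covariance matrix are at most $Ck\rho^{2-2H}$ if $d+2H>3$, and at most $C(k\rho)^{2-2H}\log k$ otherwise. They are less than $1/8$ for $c_1$ small and $k$ large.

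**c) The hypotheses.** The function $t\mapsto2^{-H}\mathrm{Cov}(X_t,X_e-X_{-e})$, defined on $\mathbb R^d$, is odd under the reflection and is not a polynomial. So there is an odd test function $\psi$, with as many vanishing moments as we wish, whose integral against it equals one.

Let $\psi_x=\rho^{-d-H}\psi((\cdot-x)/\rho)$ and $\Psi_x=\langle\psi_x,X\rangle$. By scaling, $\mathrm{Cov}(\Psi_x,D_x)=1$ and $\mathrm{Var}\,\Psi_x$ is a constant. With enough vanishing moments, Taylor's formula gives, for $x\ne y$,
$$|\mathrm{Cov}(\Psi_x,\Psi_y)|+|\mathrm{Cov}(\Psi_x,D_y)|\le k^{-2},\qquad|\langle\psi_x,F\rangle|\le\rho .\tag{14}$$

For a choice $J$ of one site in each cell, let $\beta_J=\beta_*+\tau\sum_{x\in J}\psi_x$. By (13), $\beta_J\in\mathcal B$. A greedy selection provides at least $(\sqrt{m_k}/2)^k$ choices that differ pairwise in at least $k/2$ cells.

**d) Separation.** Take two of these choices, $J$ and $J'$, and let $A=\{x\pm\rho e:x\in J\setminus J'\}$. By symmetry, the sums $X_{x+\rho e}+X_{x-\rho e}$ are orthogonal to all the $D_y$ and all the $\Psi_y$. Therefore
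$$V_J(A)-V_{J'}(A)=(v-v')^\top G^{-1}(v+v').$$
Here $G$ is the covariance matrix of $(D_x)_{x\in J\setminus J'}$, $v_x=\mathrm{Cov}(\langle\beta_J,X\rangle,D_x)$, and $v'$ is defined likewise from $J'$.

By (14), $v_x-v'_x=\tau(1+O(1/k))$. By (13), $(v_x+v'_x)/(2\rho)^{1-H}$ lies between $2c_*-o(1)$ and $4c_*+o(1)$. The absolute row sums of $G^{-1}-\mathrm{Id}$ are at most $1/7$, so every entry of $G^{-1}(v+v')$ is at least $c\rho^{1-H}$. Hence
$$V_J(A)-V_{J'}(A)\ge ck\tau\rho^{1-H}.$$
By (13) and (14), the two values of $\mathrm{Var}(Y)$ differ by $O(k\tau\rho+k\tau^2)=o(k\tau\rho^{1-H})$. Thus $|S_J(A)-S_{J'}(A)|\ge ck\tau\rho^{1-H}$.

The Kullback-Leibler divergence between the two laws of the sample is
$$\frac{n\,\mathrm{Var}\langle\beta_J-\beta_{J'},X\rangle}{2\eta^2}\le Cc_2^2\,k\log k.$$
For $c_2$ small, this is less than one tenth of the logarithm of the number of hypotheses. Fano's lemma [19, Chapter 2] then yields
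$$\mathcal R_n(2k)\ge c\,k^{1-p(1-H)}\sqrt{\log k/n}.$$
If $d+2H>3$, the exponent of $k$ is $1/2$, which proves (ii). In all cases it is positive, and the choice $k=\lfloor n^\kappa\rfloor$ proves (iii). □

## 4 Conclusion

For fractional Brownian and Matérn curves, the sample that estimates the Sobol index of the whole input also estimates the indices of all its parts, at the same rate and, with Gaussian noise, efficiently. An integer smoothness is a critical case, in which the rate is kept but the limit is in general not tight. For fractional Brownian fields the parametric rate is lost.

We have assumed throughout that the law of the input is known. For $\nu>1$, we have not treated isolated points observed without their derivatives. For fields, we have not determined the exact order of $\mathcal R_n(\infty)$, nor that of $\mathcal R_n(k)$ when $d=2$ and $H\le1/2$.
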